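# Geometry-Aware Estimation Without Neighbors: Exact Intrinsic Dimension from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic dimension of the data determines the sampling error of Optimal Transport (OT) and the weights of the extrapolation schemes that reduce it. Known guarantees for estimating it on an unknown manifold require a sample size exponential in that dimension, because they need sample points to have close neighbors. We prove that this is unnecessary for well-conditioned data. Consider a regular density on an unknown submanifold of $\mathbb R^D$ of dimension at most $d$, whose reach, diameter and log-Sobolev constant are comparable to those of a sphere. Then $D^2d^{O(1)}$ samples determine the dimension **exactly**, and determine the tangent spaces at typical points in operator norm. This covers all manifolds with positive Ricci curvature at the scale of their reach. The estimator tolerates adversarial Wasserstein perturbations of order $d^{-1/2}$, which is optimal. By contrast, recovering the same manifolds in Hausdorff distance takes $e^{\Omega(d)}$ samples. The proof combines a dimension-free low-degree principle for matrix fields with a variance test that detects a single extra tangent direction. The result concerns sample size only, and the estimator is not computationally efficient.

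## 1. Introduction

High-dimensional data are commonly modeled as samples from a measure on a manifold of much smaller dimension $d_{\rm int}$. This integer controls how well the measure can be discretized, and hence how accurately OT can be computed from samples. It is rarely known in advance. It is also often too large for the sample to fill the manifold, so one must ask whether it can be estimated at all.

**OT and Intrinsic Dimension.** Empirical measures converge in Wasserstein distance at a rate set by $d_{\rm int}$ (Dudley, 1969; Weed & Bach, 2019). Block et al. (2022) turned this rate into a dimension estimator. Genans & Wintenberger (2026) removed the OT solver from that estimator and used its output to calibrate a Richardson extrapolation of Sinkhorn divergences. Their cancellation of the leading bias requires the correct dimension. Their Theorem 4.2 gives it up to a factor $1+\gamma$, using two sample sizes whose ratio is exponential in $d_{\rm int}/\gamma$.

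**Local estimators and their limits.** Nearest-neighbor methods (Levina & Bickel, 2004) and local PCA or polynomial fits (Little et al., 2017; Aamari & Levrard, 2019; Lim et al., 2024) need several points in a small ball. Such a ball has exponentially small mass, an obstacle stressed by Eckmann & Ruelle (1992). On the unit sphere of dimension $d$, all pairwise distances among $e^{o(d)}$ samples are $\sqrt2+o(1)$. Methods for this undersampled regime rely on a reference model, such as a spherical one (Erba et al., 2019).

**Polynomial sample sizes.** Low-degree approximation gives polynomial sample bounds at fixed accuracy for Lipschitz regression (Bizeul & Klartag, 2025). It has also been used for distribution learning in transport distance (arXiv:2612.27425). Guarantees at fixed Wasserstein accuracy cannot determine a dimension: a sphere and its equator are only $O(d^{-1/2})$ apart.

**Missing Pieces.** To our knowledge, no subexponential guarantee for the exact dimension is known on a nonparametric class of curved manifolds. The difficulty is that one extra direction produces a displacement of size $d^{-1/2}$. It must be detected while the position of the manifold is known only up to a small constant.

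**Contributions.**

- **Exact dimension and tangent recovery.** For a fixed condition number, $D^2d^{O(1)}$ samples suffice (Theorem 4.2).
- **An operator-norm low-degree principle.** A Lipschitz matrix field whose low-degree part is small is itself small in operator norm, with no logarithmic loss (Proposition 3.1).
- **A test for one extra direction.** An explicit function of two rough reference manifolds has different variances under two measures whose tangent spaces disagree, even in one direction (Proposition 4.1).
- **Sharpness.** Neither the reach condition nor the log-Sobolev inequality can be dropped, and the noise tolerance has the optimal order (Proposition 5.1).

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. The Frobenius product is $\langle\cdot,\cdot\rangle$. Lipschitz constants of matrix fields refer to the operator norm unless stated otherwise. The standard Gaussian on $\mathbb R^p$ is $\gamma_p$, and $\mathrm{sd}_\rho f$ is the standard deviation of $f$ under $\rho$. On a manifold, $\nabla$ is the tangential gradient or Jacobian. For a vector or matrix field $F$, we set $\|\partial F\|_F^2=\sum_i\|\partial_iF\|_F^2$, summed over an orthonormal basis of tangent directions. Expressions such as $\|S\,\partial F\,T\|_F$ are summed in the same way.

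## 2. Preliminaries

### 2.1 Reach and Tangent Fields

Let $M\subset\mathbb R^D$ be a smooth closed $k$-dimensional submanifold of reach at least 1 (Federer, 1959). Its second fundamental form has norm at most 1. Let $P(y)$ be the orthogonal projection onto $T_yM$. The nearest-point map $\pi_M$ is smooth within distance 1 of $M$. At distance $r\le1/2$, its Jacobian differs from $P\circ\pi_M$ by at most $2r$.

With the cutoff $\chi_M=(1-(4\,\mathrm{dist}(\cdot,M)-1)_+)_+$, define on all of $\mathbb R^D$
$$P_M=\chi_M\cdot(P\circ\pi_M),\qquad v_M(x)=\chi_M(x)\,(x-\pi_M(x)).$$
Both fields are Lipschitz with a universal constant. Moreover $0\preceq P_M\preceq I$, $\operatorname{rank}P_M\le k$, and $|v_M|\le\mathrm{dist}(\cdot,M)\wedge\frac12$. Within distance $1/4$ of $M$, the matrix $P_M$ is a projection of rank $k$, and
$$\|\mathrm{Jac}\,v_M-(I-P_M)\|\le2\,\mathrm{dist}(\cdot,M).\tag{1}$$

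### 2.2 Geometric Setting: Well-Conditioned Measures

**Assumption 2.1 (Condition number $\kappa\ge1$).** The probability measure is $\rho=e^{-\varphi}\mathrm{vol}_M$, where $\varphi$ is smooth and $M\subset B(0,\kappa)$ is a smooth, closed, connected submanifold of $\mathbb R^D$. It has dimension $k=d_{\rm int}(\rho)\ge1$ and geodesic diameter at most $\kappa$. In addition:

- **(R)** the reach of $M$ is at least 1;
- **(H)** $\nabla^2\varphi\preceq\kappa k$;
- **(LS)** $\mathrm{Ent}_\rho(g^2)\le\frac{2\kappa}k\,\mathbb E_\rho|\nabla g|^2$ for all Lipschitz $g$.

We denote this class by $\mathcal C_k$, and set $\mathcal C_{\le d}=\bigcup_{k\le d}\mathcal C_k$. Unit spheres of all dimensions satisfy the assumption with $\kappa=4$.

By (LS), we have the Poincaré inequality and, for 1-Lipschitz $g$, Herbst's bound (Bakry et al., 2014):
$$\mathrm{Var}_\rho\,g\le\frac\kappa k\,\mathbb E_\rho|\nabla g|^2,\qquad\rho(g\ge\mathbb E_\rho g+t)\le e^{-kt^2/2\kappa}.\tag{2}$$
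The Gauss equation gives $-2(k-1)\preceq\mathrm{Ric}\preceq k$. By Bishop–Gromov,
$$M\text{ has an }r\text{-net with at most }e^{C(\kappa,r)k}\text{ points.}\tag{3}$$
Condition (H) enters only through the following inequality of Cramér–Rao type.

**Lemma 2.2.** For Lipschitz $g:M\to\mathbb R^q$ and $Z:M\to\mathbb R^{q\times D}$,
$$|\mathbb E_\rho\langle Z,\nabla g\rangle|\le C(\kappa)\,\|g\|_{L^2(\rho)}\big(\mathbb E_\rho\|\partial Z\|_F^2+k\,\mathbb E_\rho\|Z\|_F^2\big)^{1/2}.$$

*Proof.* For a tangent field $X$, let $\mathrm{div}_\rho X=\mathrm{div}X-\nabla\varphi\cdot X$. The integrated Bochner formula, with $\nabla X$ the covariant derivative, reads
$$\mathbb E(\mathrm{div}_\rho X)^2=\mathbb E\big[\mathrm{tr}(\nabla X\circ\nabla X)+(\mathrm{Ric}+\nabla^2\varphi)(X,X)\big].$$
This is at most $\mathbb E[\|\nabla X\|_F^2+(1+\kappa)k|X|^2]$, and the bound extends to Lipschitz fields by density. Apply it to $X=PZ_j$ for each row $Z_j$ of $Z$, using $\|\nabla X\|_F\le\|\partial Z_j\|_F+\sqrt k\,|Z_j|$. Integration by parts and Cauchy–Schwarz give the claim. ∎

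### 2.3 Matrix Fields and Hermite Expansions

Let $F$ be an $L$-Lipschitz matrix field of rank at most $r$ on a $p$-dimensional domain. At every point of differentiability, for all matrices $S,T$,
$$\|S\,\partial F\,T\|_F\le L\|S\|_F\|T\|_F,\qquad\|S\,\partial F\|_F\le L\sqrt p\,\|S\|_F,\qquad\|\partial F\|_F\le L\sqrt{2pr}.\tag{4}$$
For the first bound, expand $S$ and $T$ in singular vectors and use that $u^\top Fu'$ is $L$-Lipschitz for unit vectors $u,u'$. The second follows from $\|\partial_iF\|\le L$, and also holds with $S$ on the right. The third uses $\operatorname{rank}\partial_iF\le2r$.

On $(\mathbb R^p,\gamma_p)$, let $F_{\le\ell}$ be the entrywise projection onto polynomials of degree at most $\ell$. The Hermite expansion and hypercontractivity give
$$\mathbb E\|F-F_{\le\ell}\|_F^2\le\ell^{-1}\mathbb E\|\partial F\|_F^2,\qquad\big(\mathbb E\|F_{\le\ell}\|_F^4\big)^{1/2}\le3^\ell\,\mathbb E\|F\|_F^2.\tag{5}$$

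## 3. A Polynomial Entropy Bound for Tangent Fields

We first show that polynomially many bits describe a measure of $\mathcal C_k$ together with its tangent spaces. Applying (5) directly to the tangent projection would control only most principal angles. To count dimensions we need to control the largest one.

### 3.1 A Low-Degree Principle in Operator Norm

**Proposition 3.1.** For $\Lambda\ge1$ and $\eta\in(0,1)$, there are $\ell\in\mathbb N$ and $\vartheta>0$, depending only on $(\Lambda,\eta)$, with the following property. Let $p\le\Lambda m$. Let $F$ be a $\Lambda m^{-1/2}$-Lipschitz field of symmetric matrices on $(\mathbb R^p,\gamma_p)$, with $\|F\|\le1$ and $\operatorname{rank}F\le m$. Then
$$\mathbb E\|F_{\le2\ell}\|_F^2\le\vartheta^2\quad\Longrightarrow\quad\mathbb E\|F\|\le3\eta.$$

The top eigenvector of $F$ can vary rapidly. We replace it by a resolvent taken at a moving barrier, a device from spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015).

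*Proof.* Pad $F$ with zeros, so that its $m$ largest eigenvalues $s_1\ge\dots\ge s_m$ are nonnegative. Set $K=48\eta^{-4}$, and define $z>s_1$ by
$$\sum_{i\le m}(z-s_i)^{-2}=Km.$$
Then $z\ge K^{-1/2}$. As a function of $(s_1,\dots,s_m)$, the number $z$ is monotone and commutes with common translations. By Weyl's inequality, it is therefore $\Lambda m^{-1/2}$-Lipschitz on $\mathbb R^p$.

Let $V=F(z-F)^{-1}=z(z-F)^{-1}-I$. It satisfies $\|V\|_F^2\le(K+1)m$ and
$$\partial V=z^{-1}\big[(I+V)\,\partial F\,(I+V)-\partial z\;V(I+V)\big].$$
Expanding and using (4) gives $\|\partial V\|_F^2\le C(\Lambda,K)\,m$.

Put $Q=V_{\le\ell}$, and measure $L^2$ norms in Frobenius norm. By (5), for $\ell=\ell(\Lambda,K)$ large enough,
$$|\mathbb E\,\mathrm{tr}((V^2-Q^2)F)|\le2\|V\|_{L^2}\|V-Q\|_{L^2}\le m.$$
The polynomial $Q^2$ has degree at most $2\ell$. With $\vartheta=3^{-\ell}/(K+1)$, (5) gives
$$|\mathbb E\,\mathrm{tr}(Q^2F)|=|\mathbb E\,\mathrm{tr}(Q^2F_{\le2\ell})|\le3^\ell(K+1)m\,\vartheta=m.$$
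Hence $\mathbb E\,\mathrm{tr}(V^2F)\le2m$.

On the other hand, $\mathrm{tr}(V^2F)=\sum s^3/(z-s)^2$, summed over the eigenvalues $s$ of $F$. The negative eigenvalues contribute at least $-m$. If $s_1\ge\eta$, the indices $i\le m$ with $s_i<\eta/2$ contribute at most $4m/\eta^2\le Km/2$ to the sum defining $z$. Therefore
$$\mathrm{tr}(V^2F)\ge-m+\frac{\eta^3Km}{16}\mathbf 1_{s_1\ge\eta}=-m+\frac{3m}\eta\mathbf 1_{s_1\ge\eta}.$$
Thus $\mathbb P(s_1\ge\eta)\le\eta$. The same argument applies to $-F$, so $\mathbb E\|F\|\le3\eta$. ∎

### 3.2 A Finite Family of Reference Manifolds

To apply this principle we need Gaussian coordinates. The following auxiliary lemma is proved in Appendix C.

**Lemma 3.2.** For $\eta>0$ there is an integer $\Lambda=\Lambda(\kappa,\eta)$ such that every $\rho\in\mathcal C_k$ admits a $\Lambda k^{-1/2}$-Lipschitz map $G:\mathbb R^{\Lambda k}\to B(0,\kappa)$ with $W_1(G_\#\gamma_{\Lambda k},\rho)\le\eta$.

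Let $\rho,\rho_0\in\mathcal C_k$ have supports $M,M_0$. We call $\rho_0$ a **$\delta$-reference** for $\rho$ if
$$W_1(\rho,\rho_0)\le\delta\qquad\text{and}\qquad\mathbb E_\rho\|P_M-P_{M_0}\|\le\delta.$$

**Proposition 3.3.** For $\delta>0$ there is a set $\mathcal N_k\subset\mathcal C_k$ containing a $\delta$-reference for every member of $\mathcal C_k$, with $\log|\mathcal N_k|\le D^2(2k)^{\alpha(\kappa,\delta)}$.

*Proof.* Choose a map $G^\rho$ for each $\rho$ by Lemma 3.2, and put $p=\Lambda k$. By (5), $\|G^\rho-G^\rho_{\le\ell_0}\|_{L^2}\le\eta$ for $\ell_0=\lceil\Lambda^3/\eta^2\rceil$. These truncations lie in a Euclidean ball of radius $\kappa$ and dimension at most $D(p+1)^{\ell_0}$. Partition this ball into sets of diameter $\eta$, which partitions $\mathcal C_k$ into cells. In each nonempty cell, fix the map $G$ of one member. Every member $\rho$ of that cell satisfies $W_1(\rho,G_\#\gamma_p)\le4\eta$.

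Take $\ell,\vartheta$ from Proposition 3.1, with $m=2k$ and with $\Lambda$ multiplied by a universal constant. The fields $(P_M\circ G)_{\le2\ell}$ lie in a ball of radius $\sqrt k$ and dimension at most $D^2(p+1)^{2\ell}$. Refine each cell by partitioning that ball into sets of diameter $\vartheta$.

If $\rho,\rho_0$ share a refined cell, Proposition 3.1 applies to $F=(P_M-P_{M_0})\circ G$. Since $\|P_M-P_{M_0}\|$ is Lipschitz on $\mathbb R^D$, we obtain $\mathbb E_\rho\|P_M-P_{M_0}\|\le C\eta$ with $C$ universal. Also $W_1(\rho,\rho_0)\le8\eta$. Take $\eta$ to be a small multiple of $\delta$, and keep one member of each refined cell. The volumetric covering bound gives the stated cardinality. ∎

## 4. A Variance Test and Exact Intrinsic Dimension Estimation

### 4.1 Detecting a Single Tangent Direction

Let $\rho\in\mathcal C_k$ and $\rho'\in\mathcal C_{k'}$ have supports $M,M'$. Let $\rho_0,\rho_0'$ be references for them, with supports $M_0,M_0'$. Set $m=k\vee k'$ and
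$$v=v_{M_0},\qquad J=(I-P_{M_0})P_{M_0'},\qquad A=JJ^\top,\qquad Y=\big[\,v,\ J/\sqrt m\,\big]\in\mathbb R^{D\times(D+1)}.$$
The matrix $J$ records directions that are tangent to $M_0'$ and normal to $M_0$. If $k'>k$, then $\|J\|=1$ at every point close to both manifolds.

We want to measure the displacement $v$ along such a direction. That direction rotates with the point, and $A$ need not have a spectral gap that isolates it. We therefore select it through a trust-region problem (Moré & Sorensen, 1983). For $a\in(0,1)$, define
$$f(x)=\max_{\|E\|_F\le a}\ 2\langle E,Y(x)\rangle+\langle E,A(x)E\rangle.\tag{6}$$
The field $Y$ is bounded and Lipschitz in Frobenius norm, because $\operatorname{rank}J\le m$. Hence $f$ is bounded by $L_0$ and $L_0$-Lipschitz, for a universal constant $L_0$. It depends only on $a$ and the two references.

**Proposition 4.1 (Variance gap).** For $\varepsilon\in(0,1/8)$ there are $a,\delta_0,c_0>0$, depending only on $(\kappa,\varepsilon)$, such that the following holds for all $\delta\le\delta_0$. Suppose that $\rho_0,\rho_0'$ are $\delta$-references, that $W_1(\rho,\rho')\le5\delta$, and that $\mathbb E_{\rho'}\|J\|\ge2\varepsilon$. Then
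$$\mathrm{sd}_{\rho'}f-\mathrm{sd}_\rho f\ge c_0/\sqrt m.$$

The proof is in Appendix A. Along $M$, the gradient of $f$ is $O(a^2)$, so (2) gives $\mathrm{sd}_\rho f=O(a^2/\sqrt m)$. Along $M'$, it has size $a$ in mean square. The block $J/\sqrt m$ in $Y$ prevents the maximizer from oscillating, and Lemma 2.2 then gives a standard deviation of at least a constant times $a/\sqrt m$.

### 4.2 From the Variance Test to the Intrinsic Dimension

Fix $d,\kappa,\varepsilon$, and a small $\delta=\delta(\kappa,\varepsilon)$. For each ordered pair $(\rho_0,\rho_0')$ in $\bigcup_{k\le d}\mathcal N_k$, put two functions in a family $\mathcal F$:

- the test $f/L_0$ from (6);
- a 1-Lipschitz Kantorovich potential for $W_1(\rho_0,\rho_0')$, vanishing at 0 and clipped to $[-\kappa,\kappa]$.

Define the pseudometric
$$\Delta(\mu,\nu)=\max_{g\in\mathcal F}\ |\mathbb E_\mu g-\mathbb E_\nu g|\vee|\mathrm{sd}_\mu g-\mathrm{sd}_\nu g|.$$
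Since $\mathcal F$ is finite, $\mathcal C_{\le d}$ contains a $\Delta$-dense sequence. Given the empirical measure $\rho_n$, let $\hat\rho$ be the first term of this sequence with $\Delta(\hat\rho,\rho_n)\le4c/\sqrt d$, where $c$ is the constant in the theorem below. If there is no such term, take the first one. Write $\hat M$ for the support of $\hat\rho$.

**Theorem 4.2.** For $\kappa\ge1$ and $\varepsilon\in(0,1/8)$ there are $\alpha,c>0$, depending only on $(\kappa,\varepsilon)$, such that the following holds. Let $\rho\in\mathcal C_{\le d}$ have support $M$. Draw $n$ independent samples from any law $\tilde\rho$ with $W_2(\tilde\rho,\rho)\le c/\sqrt d$. If
$$n\ge(2d)^\alpha\big(D^2+\log(1/\beta)\big),$$
then with probability at least $1-\beta$,
$$\dim\hat M=\dim M,\qquad\mathbb E_{X\sim\rho}\|P_{\hat M}(X)-P_M(X)\|\le3\varepsilon,\qquad W_1(\hat\rho,\rho)\le\varepsilon.$$

The proof is in Appendix B. The number $d$ is only an upper bound on the dimension, and one may always take $d=D$.

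**Corollary 4.3 (Positive Ricci curvature).** Fix $\tau,R>0$. Let $M\subset\mathbb R^D$ be closed and connected, with unknown dimension $k\in[2,d]$, reach at least $\tau$, and $\mathrm{Ric}\succeq(k-1)/R^2$. Then $D^2(2d)^{\alpha}$ uniform samples determine $k$ with probability $0.99$, where $\alpha$ depends only on $R/\tau$.

*Proof.* Rescale so that $\tau=1$, increase $R$ to 1 if necessary, and move one sample point to the origin. Myers' theorem bounds the diameter by $\pi R$. The Bakry–Émery criterion gives (LS) with $\kappa/k$ replaced by $R^2/(k-1)$. Thus Assumption 2.1 holds with $\kappa=4R^2$. ∎

**Comparison to the literature.** The guarantees of Block et al. (2022), Lim et al. (2024) and Genans & Wintenberger (2026) do not assume (LS), and their estimators are practical. Their sample requirements are at least exponential in the dimension, even on the sphere. Kim et al. (2019) study the error probability as $n\to\infty$ at fixed dimension. Narayanan & Mitter (2010) prove exponential lower bounds for fitting manifolds to general distributions. Theorem 4.2 addresses the regime $\log n=O(\log(dD))$. The next section shows that an assumption such as (LS) is necessary there.

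## 5. Sharpness: The Role of the Assumptions

**Proposition 5.1.** There are universal constants $\kappa_0,c_1>0$ such that the following holds for $\kappa\ge\kappa_0$, large $d$ and $D\ge d+2$. Success means probability at least $2/3$, uniformly over the class.

1. Estimating the support of $\rho\in\mathcal C_{\le d}$ to Hausdorff distance $1/3$ requires $e^{c_1d}$ samples.
2. If (LS) is dropped, finding the dimension requires $e^{c_1d}$ samples.
3. If (R) is dropped, no finite sample size suffices to find the dimension.
4. If the tolerance $c/\sqrt d$ is replaced by $\sqrt{2/d}$, no finite sample size suffices to find the dimension.

The proof is in Appendix D. By the first item, the dimension and the typical tangent spaces can be learned with exponentially fewer samples than the manifold itself.

### 5.1 From Dimension Estimation Back to OT

On the event of Theorem 4.2, the schedule $n^{-1/(d_{\rm int}+4)}$ and the Richardson weights of Genans & Wintenberger (2026) equal their oracle values. An independent pilot sample of polynomial size therefore removes the calibration error from their method. Their bias expansion remains a separate assumption.

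The same pilot sample predicts the discretization error at every sample size $N$. Let $\rho_N$ and $\hat\rho_N$ be empirical measures of $N$ draws from $\rho$ and $\hat\rho$. Coupling these draws optimally gives
$$\big|\mathbb E\,W_1(\rho,\rho_N)-\mathbb E\,W_1(\hat\rho,\hat\rho_N)\big|\le2W_1(\hat\rho,\rho)\le2\varepsilon.$$

## 6. Conclusion and Future Work

For well-conditioned measures on manifolds, the exact intrinsic dimension can be found long before any sample point has a close neighbor. The result has three limitations. The estimator uses exhaustive search, and the hardness results of Chen et al. (2022b) for generative models suggest that an efficient version may need more structure. The exponent $\alpha$ given by the proof is very large, so the theorem gives no numerical guarantee at moderate dimension. Finally, we have not treated boundaries or unions of manifolds, nor tried to remove the factor $D^2$.

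## A. Proof of Proposition 4.1: The Variance Gap

Implied constants depend on $(\kappa,\varepsilon)$ only, and never on $a$ or $\delta$. We choose $a$ small first, and then $\delta_0$ small in terms of $a$.

**The two dimensions are comparable.** For $y\in\mathbb R^D$, apply Lemma 2.2 on $M'$ with $g(x)=x-y$ and $Z=P_{M'}$. By (4), it gives $k'\lesssim k'(\mathbb E_{\rho'}|X-y|^2)^{1/2}$. If $k'$ exceeds a constant, (2) then yields $\mathbb E_{\rho'}|X-y|\ge4r$ for some $r=r(\kappa)>0$, and $\rho'(B(y,2r))\le e^{-ck'}$.

By (3), the $r$-neighborhood of $M$ therefore has $\rho'$-mass at most $e^{Ck-ck'}$. If $k'/k$ exceeds a large constant, this forces $W_1(\rho,\rho')\ge r/2$, which is false for small $\delta$. By symmetry, $k\asymp k'\asymp m$.

**A set of overwhelming probability.** Define
$$e=\mathrm{dist}(\cdot,M_0)+\|P_M-P_{M_0}\|,\qquad e'=\mathrm{dist}(\cdot,M_0)+\|P_{M'}-P_{M_0'}\|.$$
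Then $\mathbb E_\rho e\lesssim\delta$ and $\mathbb E_{\rho'}e'\lesssim\delta$. By (1), the tangential Jacobians satisfy, almost everywhere,
$$\|\nabla v\|\lesssim e\ \text{ on }M,\qquad\|\nabla v-J\|\lesssim e'\ \text{ on }M'.\tag{7}$$
Where $\mathrm{dist}(\cdot,M_0)\ge1/4$, these bounds hold simply because $v$ is Lipschitz.

Apply Lemma 2.2 on $M'$ with $g=v$ and $Z=J$. Using $\mathbb E_{\rho'}|v|^2\lesssim\delta$, (4) and (7), we get
$$4\varepsilon^2\le\mathbb E_{\rho'}\|J\|_F^2=\mathbb E_{\rho'}\langle J,\nabla v\rangle+O(\delta m)\lesssim\sqrt\delta\,m.$$
In particular $m\gtrsim\delta^{-1/2}$. Since $\mathbb E_{\rho'}\|J\|\ge2\varepsilon$, the Poincaré inequality gives $\mathbb E_{\rho'}(\varepsilon-\|J\|)_+\lesssim m^{-1/2}\lesssim\delta^{1/4}$.

The function $b=\|J\|_F/\sqrt m+(\varepsilon-\|J\|)_+$ is $O(1)$-Lipschitz on $\mathbb R^D$ and has mean $O(\delta^{1/4})$ under $\rho'$. The same holds under $\rho$, because $W_1(\rho,\rho')\le5\delta$. Set $\tau=\delta^{1/8}$, and require $\tau\le a^2\wedge\varepsilon/4$. For small $\delta$, (2) gives
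$$\rho(b+e>\tau)+\rho'(b+e'>\tau)\le2e^{-c\delta^{1/4}m}\le2e^{-c'\sqrt m}.\tag{8}$$
Because $m\gtrsim\delta^{-1/2}$, this probability times any fixed power of $m$ is less than $a^{10}$ once $\delta_0$ is small.

Call a point of $M$ *good* if $b+e\le2\tau$, and a point of $M'$ good if $b+e'\le2\tau$. At good points,
$$|v|\lesssim\tau,\qquad\|J\|_F\lesssim\tau\sqrt m,\qquad\|A\|\ge\varepsilon^2/4.$$

**The maximizer.** If $J\ne0$, there is a unique $z>\|A\|$ such that $R=(z-A)^{-1}$ satisfies $\|RY\|_F=a$. Indeed, this norm decreases strictly from $+\infty$ to 0. By the implicit function theorem, $z$ is a smooth function of $(v,J)$.

For $\|E\|_F\le a$, the objective in (6) is at most
$$za^2+2\langle E,Y\rangle-\langle E,(z-A)E\rangle\le za^2+\langle Y,RY\rangle,$$
with equality at $E=RY$. From now on $E$ denotes this maximizer. Put
$$w=Rv,\qquad U=RJ,\qquad V=AR=UJ^\top.$$
Then
$$|w|^2+\|U\|_F^2/m=a^2,\qquad zR=I+V,\qquad\|V\|_F\le a\sqrt m.\tag{9}$$
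At good points $z\gtrsim1$. Moreover $\|A\|\|R\|^2\le\|U\|_F^2$ gives $\|R\|\lesssim a\sqrt m$. The identity $zU=J+AU$ gives
$$\|U\|_1\lesssim\sqrt m\,\|J\|_F+\|J\|_F\|U\|_F\lesssim\tau m.$$
Hence, in any unit tangent direction at a good point,
$$\partial f=2w\cdot\partial v+\tfrac2m\langle U,\partial J\rangle+\langle E,\partial A\,E\rangle=2w\cdot\partial v+O(a^2).\tag{10}$$

**Upper bound under $\rho$.** By (7) and (10), $|\nabla f|\lesssim a^2$ at good points of $M$. Elsewhere $|\nabla f|\lesssim1$. By (2) and (8),
$$\mathrm{sd}_\rho f\lesssim a^2/\sqrt m.\tag{11}$$

**Stability of the maximizer on $M'$.** All estimates in this step are at good points. Differentiating $E=RY$ gives
$$\partial E=R(\partial Y+\partial A\,E-\partial z\,E).$$
Since $\langle E,\partial E\rangle=0$, we obtain $|\nabla z|\lesssim\|RE\|_F/\langle E,RE\rangle$. The denominator has two lower bounds:
$$\langle E,RE\rangle\ge\|RE\|_F^2/\|R\|,\qquad\langle E,RE\rangle\ge\mathrm{tr}(AR^3)/m\gtrsim\|R\|^3/m.$$
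Together with $\|RE\|_F\le a\|R\|$, they yield
$$|\nabla z|\,\|RE\|_F\lesssim a\sqrt m,\qquad|\nabla z|\,\|R\|^2\lesssim am.\tag{12}$$

Let $N$ be the matrix that sends a tangent vector $u$ to $(\partial_uA)w$ and vanishes on normal vectors. It has rank at most $m$, and $\|N\|\lesssim a$. We have
$$\nabla w=U+R(\nabla v-J)+RN-Rw\,(\nabla z)^\top.\tag{13}$$
By (9), $\|RS\|_F\lesssim\sqrt m\,\|S\|$ for every matrix $S$ of rank at most $2m$. With (7) and (12), this gives
$$\|R(\nabla v-J)\|_F\lesssim\tau\sqrt m,\qquad\|\nabla w\|_F\lesssim a\sqrt m.\tag{14}$$

Finally, let $T=AU$. Then $\|T\|_F\le a\sqrt m$ and $\|T\|\le\|R\|$. Its derivative is
$$\partial T=\partial A\,U+V\,\partial J+V\,\partial A\,U-\partial z\,VU.$$
The first three terms are $O(am)$ by (4). The last is $O(am)$ by (12), since $\|VU\|_F\le\|RU\|_F\le\sqrt m\,\|RE\|_F$. Thus
$$\|\partial T\|_F\lesssim am.\tag{15}$$

**The vector $w$ is not small.** Pair the four terms of (13) with $T$.

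- Since $T=zU-J$, we have $\langle T,U\rangle=z\|U\|_F^2+O(a\tau m)$.
- By (14), the second term is $O(a\tau m)$.
- Since $RT=VU$, the third is at most $\|VU\|_1\|N\|\lesssim a^3m$ in absolute value.
- By (12), the fourth is at most $\|R\|^2|\nabla z|\,|w|\lesssim am|w|$ in absolute value.

Therefore
$$\langle T,\nabla w\rangle=z\|U\|_F^2+O(a^3m+am|w|).\tag{16}$$

Let $\chi=(1-((b+e')/\tau-1)_+)_+$. This cutoff is supported on the good set of $M'$ and equals 1 outside the event in (8). Also $|\nabla\chi|\lesssim1/\tau\lesssim m$. All terms below that involve $\nabla\chi$ are thus bounded by a fixed power of $m$, and are negligible by (8).

Put $\omega=\|\chi w\|_{L^2(\rho')}\le a$. Apply Lemma 2.2 with $g=\chi w$ and $Z=\chi T$. By (15) and (16),
$$\mathbb E_{\rho'}\chi^2\|U\|_F^2\lesssim am\,\omega+a^3m.$$
Now (9) and $\mathbb E_{\rho'}\chi^2\ge1/2$ give $a^2\lesssim a\omega+a^3$. For small $a$, it follows that
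$$\omega\gtrsim a.\tag{17}$$

**Lower bound under $\rho'$.** By (7) and (10), $\nabla f=2J^\top w+O(a^2)$ at good points of $M'$. The identity $zw=v+JJ^\top w$ gives $|w|\lesssim\tau+|J^\top w|$. By (14), $\|\partial(J^\top w)\|_F\lesssim a\sqrt m$.

Apply Lemma 2.2 with $g=f-\mathbb E_{\rho'}f$ and $Z=\chi\,(J^\top w)^\top$. We obtain
$$\omega^2\lesssim\mathbb E_{\rho'}\chi|J^\top w|^2+a^4\lesssim a\sqrt m\;\mathrm{sd}_{\rho'}f+a^3.$$
For small $a$, (17) gives $\mathrm{sd}_{\rho'}f\gtrsim a/\sqrt m$. Comparing with (11), and decreasing $a$ once more, proves the proposition. ∎

## B. Proof of Theorem 4.2: Exact Dimension Recovery

We use a minimum-distance argument in the style of Yatracos (1985). Choose $\delta\le\delta_0$ small in terms of $\varepsilon$. Then choose $c$ with $6c<\delta\wedge(c_0/L_0)$.

**Concentration.** The functions in $\mathcal F$ are bounded by $\kappa$. Proposition 3.3 gives $\log|\mathcal F|\le D^2(2d)^{\alpha'}$ with $\alpha'=\alpha'(\kappa,\varepsilon)$. Apply Hoeffding's inequality to $g$ and $g^2$ for each $g\in\mathcal F$, and use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. This gives $\Delta(\rho_n,\tilde\rho)\le c/\sqrt d$ with probability at least $1-\beta$, provided that
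$$n\ge C(\kappa,c)\,d^2\log(4|\mathcal F|/\beta).$$
For a suitable $\alpha$, the hypothesis on $n$ implies this condition.

Since the tests are 1-Lipschitz, $\Delta\le W_2$. On this event we thus have $\Delta(\rho_n,\rho)\le2c/\sqrt d$. The search defining $\hat\rho$ therefore succeeds, and $\Delta(\hat\rho,\rho)\le6c/\sqrt d$.

**Identification.** Let $\rho,\rho'\in\mathcal C_{\le d}$ be any two measures with $\Delta(\rho,\rho')\le6c/\sqrt d$. Let $k,k'$ be their dimensions, and pick references $\rho_0\in\mathcal N_k$ and $\rho_0'\in\mathcal N_{k'}$. Testing the Kantorovich potential of this pair gives $W_1(\rho_0,\rho_0')\le3\delta$. Hence $W_1(\rho,\rho')\le5\delta\le\varepsilon$.

The test $f/L_0$ also belongs to $\mathcal F$, so Proposition 4.1 forces
$$\mathbb E_{\rho'}\|J\|<2\varepsilon<1/4.$$
With $\rho'$-probability $1-O(\delta)$, a point lies within $1/4$ of both $M_0$ and $M_0'$. There, $P_{M_0}$ and $P_{M_0'}$ are orthogonal projections of ranks $k$ and $k'$. If $k'>k$, the range of the second meets the kernel of the first nontrivially, so $\|J\|=1$. This contradicts the last display. Exchanging $\rho$ and $\rho'$ gives $k=k'$.

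For projections of equal rank, $\|P_{M_0}-P_{M_0'}\|=\|J\|$. The reference property and $W_1(\rho,\rho')\le5\delta$ then give
$$\mathbb E_{\rho'}\|P_M-P_{M'}\|\le2\varepsilon+O(\delta)\le3\varepsilon.$$
Apply this with the estimate in the role of $\rho$ and the true measure in the role of $\rho'$. ∎

## C. Proof of Lemma 3.2: Gaussian Coordinates

Building Lipschitz maps from diffusions goes back to Kim & Milman (2012). Here an approximate map suffices. We say that $\lambda$ satisfies $\mathrm{LS}(\sigma)$ if $\mathrm{Ent}_\lambda(g^2)\le2\sigma\,\mathbb E_\lambda|\nabla g|^2$ for smooth $g$.

**Claim.** Let $\lambda$ be compactly supported in $\mathbb R^q$ and satisfy $\mathrm{LS}(1)$, and let $\delta\in(0,1/2)$. There are $p\le C(\delta)q$ and a $C(\delta)$-Lipschitz map $G:\mathbb R^p\to\mathbb R^q$ with $W_2(G_\#\gamma_p,\lambda)\le15\delta\sqrt q$.

**Reduction to the claim.** Take an $r$-net of $M$ from (3), with $r=\eta/4$. The Johnson–Lindenstrauss lemma embeds it in $\mathbb R^q$, with $q\le C(\kappa,r)k$, multiplying distances by factors in $[1,2]$. By Kirszbraun's theorem, this embedding extends to a 2-Lipschitz map $\Phi$ on $\mathbb R^D$. Its inverse extends to a 1-Lipschitz map $\Psi:\mathbb R^q\to B(0,\kappa)$. On $M$ we have $|\Psi\Phi(x)-x|\le3r$.

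The measure $\Phi_\#\rho$ satisfies $\mathrm{LS}(4\kappa/k)$. Apply the rescaled claim to it, with $\delta$ such that $15\delta\sqrt{4\kappa q/k}\le r$. Composing with $\Psi$ and adding unused variables proves the lemma.

**Tools for the claim.** Write $H$ for differential entropy, $\mathcal I$ for Fisher information, absolute or relative, and $N_t=N(0,tI)$. For $0<t\le1$, the measure $\lambda_t=\lambda*N_t$ satisfies $\mathrm{LS}(2)$. The log-Sobolev, Talagrand and HWI inequalities (Otto & Villani, 2000) give
$$\mathrm{KL}(\nu|\lambda_t)\le\mathcal I(\nu|\lambda_t),\qquad W_2^2(\nu,\lambda_t)\le4\,\mathrm{KL}(\nu|\lambda_t),\qquad H(\nu)-H(\mu)\le\sqrt{\mathcal I(\mu)}\,W_2(\mu,\nu).\tag{18}$$
We also use de Bruijn's identity $\frac{d}{dt}H(\mu*N_t)=\frac12\mathcal I(\mu*N_t)$, and the fact that $\mathcal I(\mu*N_t)$ is nonincreasing and at most $q/t$.

**Choice of a scale.** Let $h=\delta^2/\lceil\delta^{-4}\rceil\ge\delta^6/2$. By the pigeonhole principle, some $t\in[\delta^2,2\delta^2-h]$ satisfies
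$$\mathcal I(\lambda_t)-\mathcal I(\lambda_{t+h})\le\delta^2q.$$

**Regularizing the potential.** The function $\psi_0=-\log\lambda_t$ satisfies $\nabla^2\psi_0\preceq I/t$. Let $s=\delta^{20}$ and $\theta=s/t$. Define the sup-convolution (Lasry & Lions, 1986)
$$\psi(y)=\max_x\ \psi_0(x)-|x-y|^2/2s.$$
The maximizer solves $y=x-s\nabla\psi_0(x)$ and depends smoothly on $y$. We have $\nabla\psi(y)=\nabla\psi_0(x)$ and $\nabla^2\psi=\nabla^2\psi_0(I-s\nabla^2\psi_0)^{-1}$, so $\|\nabla^2\psi\|\le1/s$.

Put $g=\psi-\psi_0$. Semiconcavity of $\psi_0$, used at $x$ and at $y$ respectively, gives
$$\tfrac s2(1-\theta)|\nabla\psi|^2\le g\le\tfrac s2(1-\theta)^{-1}|\nabla\psi_0|^2.$$
Let $\pi\propto e^{-\psi}=e^{-g}\lambda_t$. Since $g$ and $e^{-g}$ are negatively correlated, $\mathbb E_\pi g\le\mathbb E_{\lambda_t}g$. Hence
$$\mathcal I(\pi)\le(1-\theta)^{-2}\,\mathcal I(\lambda_t)\le\mathcal I(\lambda_t)+\delta^2q.$$
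By Jensen's inequality, $\mathrm{KL}(\pi|\lambda_t)\le\mathbb E_{\lambda_t}g\le\delta^{18}q$. Thus $W_2(\pi,\lambda_t)\le2\delta^9\sqrt q$. With the Poincaré inequality for $\lambda_t$, this shows that the total variance of $\pi$ is at most $3q$.

**Langevin dynamics.** Let $dX_u=-\nabla\psi(X_u)\,du+\sqrt2\,dB_u$ with $X_0\sim\pi$. Let $Z=X_0+\sqrt{s/2}\,\xi$, where $\xi$ is an independent standard Gaussian. Write $\nu_{Z,u}$ for the law of $X_u$ given $Z$.

The mutual information between $Z$ and $X_0$ is at most $\frac q2\log(1+6/s)\le12q/\delta$. By entropy dissipation, it bounds $\int_0^\infty\mathbb E\,\mathcal I(\nu_{Z,u}|\pi)\,du$. Hence some $u\le12\delta^{-3}$ satisfies $\mathbb E\,\mathcal I(\nu_Z|\pi)\le\delta^2q$, where $\nu_Z=\nu_{Z,u}$.

Integration by parts gives $\mathcal I(\nu|\pi)=\mathcal I(\nu)+\mathbb E_\nu(|\nabla\psi|^2-2\,\mathrm{tr}\nabla^2\psi)$. Since $\mathbb E\,\nu_Z=\pi$, it follows that
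$$\mathbb E\,\mathcal I(\nu_Z)=\mathcal I(\pi)+\mathbb E\,\mathcal I(\nu_Z|\pi)\le\mathcal I(\lambda_{t+h})+3\delta^2q.\tag{19}$$

**Closeness to $\lambda$.** For $0\le r\le h$, define
$$K(r)=\mathbb E\,\mathrm{KL}(\nu_Z*N_r|\lambda_{t+r})=H(\pi*N_r)-\mathbb EH(\nu_Z*N_r)+\mathrm{KL}(\pi*N_r|\lambda_{t+r}).$$
Along simultaneous heat flows, the derivative of KL is $-\frac12$ times the relative Fisher information (see Chen et al., 2022a). By (18), $K'\le-K/2$. Therefore
$$\tfrac h2K(h)\le K(0)-K(h)\le\tfrac h2\,\mathbb E\,\mathcal I(\nu_Z)+H(\pi)-H(\pi*N_h)+\delta^{18}q.$$
Two applications of the last inequality in (18), followed by de Bruijn's identity, give
$$H(\pi)-H(\pi*N_h)\le H(\lambda_t)-H(\lambda_{t+h})+6\delta^8q\le-\tfrac h2\,\mathcal I(\lambda_{t+h})+6\delta^8q.$$
With (19), we get $K(h)\le3\delta^2q+14\delta^8q/h\le31\delta^2q$. By (18), some value $z$ of $Z$ satisfies
$$W_2(\nu_z,\lambda)\le\sqrt{hq}+\delta\sqrt{124q}+\sqrt{(t+h)q}\le14\delta\sqrt q.$$

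**The Lipschitz map.** The law $\nu_{z,0}$ has potential $\psi+|\cdot-z|^2/s$, whose Hessian is at least $I/s$. By Caffarelli's (2000) theorem, it is a $\sqrt s$-Lipschitz image of $\gamma_q$.

Start the dynamics from this law, and replace $B$ by its linear interpolation on $j$ equal subintervals of $[0,u]$. The drift is $1/s$-Lipschitz and $u\le12\delta^{-3}$. By Gronwall's lemma, the endpoint moves by at most $C(\delta)\sqrt{q/j}$ in $L^2$. By the same lemma, the new endpoint is a $C(\delta)$-Lipschitz function of $(j+1)q$ standard Gaussian variables. Choosing $j=j(\delta)$ large proves the claim. ∎

## D. Proof of Proposition 5.1: Lower Bounds

Let $k=d-1$. The first three constructions are graphs over the unit sphere $S^k$.

Suppose that $h:\mathbb R^{k+1}\to\mathbb R^2$ and its first three derivatives are bounded by $B$, as multilinear maps. The graph of $h$ over $S^k$ is the image of $S^k\times\{0\}$ under $(x,y)\mapsto(x,y+h(x))$. It therefore has reach at least $c(B)$ (Federer, 1959, Theorem 4.19).

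Lift to this graph a density $e^{-\varphi}$ with $|\nabla\varphi|\le Bk$ and $\nabla^2\varphi\preceq Bk$. The log-Jacobian $\frac12\log\det(I_2+\nabla h\nabla h^\top)$ has two derivatives bounded by $C(B)$. The two Riemannian connections differ by a tensor bounded by $C(B)$. The lifted measure thus satisfies (H) with constant $C(B)$, and its log-Sobolev constant grows by a factor at most $1+B^2$. A dilation depending only on $B$ restores (R). In each comparison below, $B$ is universal and both alternatives receive the same dilation.

**Item 1.** Use the uniform base measure. Compare $h=0$ with a bump of height 1 supported in $\{x_1\ge1/2\}$. The two graphs are at Hausdorff distance at least 1. The laws of $n$ samples differ in total variation by at most $ne^{-k/8}$.

**Item 2.** Choose $N\ge e^{ck}$ points $x_j\in S^k$ at mutual distances at least 1. Let $\mu$ have density proportional to $\sum_j\exp(-Kk|x-x_j|^2)$. Its potential satisfies the bounds above with $B=O(K)$. For a large universal $K$, the $j$-th component gives mass at most $e^{-k}$ to the complement of $B(x_j,1/4)$.

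Let $\chi_j$ be translates of one radial bump, equal to 1 on $B(x_j,1/4)$ and supported in $B(x_j,1/2)$. Draw independent uniform angles $\theta_j\in[0,2\pi)$. Lift $\mu$ by $h=(\cos\theta,\sin\theta)$, where $\theta=\sum_j\theta_j\chi_j$. This gives a random measure of dimension $k$.

Compare it with $\mu\otimes\mathrm{Unif}(S^1)$, which has dimension $k+1$. The two samples can be coupled to agree unless two points come from the same component or some point leaves its ball. The total variation distance is thus at most $n^2/N+ne^{-k}$.

**Item 3.** Fix $n$ and use the uniform base measure. Choose $N\ge100n^2$ disjoint closed sets of equal measure, with total measure at least $1-1/(100n)$. Take smooth bumps $\chi_j$ with disjoint supports, equal to 1 on these sets. Repeat the previous construction with $h=r(\cos\theta,\sin\theta)$.

For small enough $r$, the bounds on $h$ hold with $B=1$. The uniform measure on $S^k\times rS^1$ then satisfies every condition except (R). The same coupling bounds the total variation distance by $1/50$.

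**Item 4.** The uniform measures on $S^d$ and on its equator both belong to $\mathcal C_{\le d}$. Projecting onto the equator shows that their squared $W_2$ distance is at most $2/(d+1)$. The same sampling law is therefore admissible for both dimensions. ∎
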